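\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Critical Step Size Decay of Incremental Algorithms for\\ Wasserstein Distributionally Robust Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental subgradient and proximal point methods with step sizes $\alpha_0\rho^k$ converge linearly on sharp instances of the Wasserstein distributionally robust support vector machine (DRSVM), provided that $1-\rho$ is at most of the order of the squared sharpness constant. We determine their actual rates when the $n$ training samples are drawn independently from a fixed nondegenerate distribution. The sharpness constant is then of order $1/n$, so the existing theory requires $1-\rho=O(n^{-2})$. We prove that the critical value of $1-\rho$ is of order $n^{-1/2}$. Below it, the iterates converge to the exact optimal solution. Above it, they stall, with an error that has an explicit Gaussian limit law. We also prove matching upper and lower bounds of order $1/(k\sqrt n)$ on the error after $\log n\lesssim k\lesssim\sqrt n$ epochs of small steps. Finally, the full-batch subgradient method converges to the exact optimal solution at a linear rate that is independent of $n$, although the objective is piecewise affine and its sharpness constant tends to zero.
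\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization trains a model against the worst distribution near the empirical one. For many learning models it reduces to a convex program with one term per sample~\cite{SKE}. Its usefulness on large data sets therefore depends on how the number of passes needed to solve that program grows with the sample size.

In this paper, we study this question for the distributionally robust support vector machine (DRSVM). Let $z_i\in\R^d$ be the $i$-th feature vector multiplied by its label. With $x=(w,\lambda)$ and $\K=\{x:\|w\|_q\le\lambda\}$, the problem is
\begin{equation}\label{eq:drsvm}
\min_{x\in\K}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad
f_i(x)=\epsilon\lambda+\max\{1-w^Tz_i,\ 1+w^Tz_i-\lambda\kappa,\ 0\}.
\end{equation}
Here, $\epsilon>0$ is the Wasserstein radius, $\kappa>0$ is the cost of changing a label, and $q\in\{1,2,\infty\}$. Li, Chen, and So~\cite{LCS} proposed two cyclic methods for~\eqref{eq:drsvm}: an incremental projected subgradient method (ISG) and an incremental proximal point algorithm (IPPA). Their linear rate rests on the following case of H\"olderian growth.

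\begin{definition}[Sharpness]
Let $\mathcal X$ and $f^*$ be the optimal set and value of~\eqref{eq:drsvm}. The \emph{sharpness constant} $\sigma_n$ is the largest $\sigma$ such that $f(x)-f^*\ge\sigma\dist(x,\mathcal X)$ for all $x\in\K$.
\end{definition}

They show that $\sigma_n>0$ if $q\in\{1,\infty\}$ or if some optimal solution is interior to $\K$. For $L$-Lipschitz components, step sizes $\alpha_0\rho^k$ with $\alpha_0$ large enough and $1-\sigma_n^2/(2L^2)\le\rho^2<1$ then give error $O(\rho^k)$ after $k$ epochs. In their experiments $\rho$ is tuned by hand, and both the comparison of ISG with IPPA and the choice of batch size turn on how small it can be. This leaves a basic question open: \emph{how fast can the step sizes really decay on a data set of size $n$, and what happens if they decay faster?}

Existing analyses do not answer it. Other guarantees for subgradient methods under sharpness also scale as $\sigma_n^{-2}$~\cite{JM,LZSL,DDC}. The worst-case bounds for shuffled nonsmooth sums in~\cite{KLMS,LZ} do not improve on independent sampling. Cyclic methods can beat independent sampling on smooth strongly convex sums, where their step-size-dependent bias is well studied~\cite{GOP,SS}, but the components of~\eqref{eq:drsvm} are piecewise affine. Closest in spirit is the recent work~\cite{CFTZ}, which obtains smooth-type rates for subgradient methods on nonsmooth sample averages down to a neighborhood of the minimizer. Convergence to the minimizer itself depends on the few samples whose kinks pass through or near it.

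We analyze this regime for independent samples, which is the data model of~\cite{LCS}. The distribution, and hence $d$, is fixed as $n$ grows. Under a nondegeneracy assumption, our results cover both cases in which~\cite{LCS} proves a linear rate. We first show that $\sigma_n$ is of order $1/n$. We then show that sharpness misjudges the rates by powers of $n$; see Table~\ref{tab}. For ISG and IPPA the critical value of $1-\rho$ is of order $n^{-1/2}$. Above this value, the iterates stall with an error that is distributed asymptotically as $(1-\rho)/\sqrt{12}$ times the statistical error of the optimal solution. With a full batch the barrier disappears, and $O(\log(n/r))$ passes reach any distance $r\le1$.

\begin{table}[t]
\centering
\caption{Passes over the data per digit of accuracy under Assumption~\ref{as}, after an initial phase. The lower bound in the first row concerns step sizes that eventually decay geometrically.}\label{tab}
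\smallskip
\begin{tabular}{lll}
\toprule
Method & Guarantee from sharpness & This paper\\
\midrule
ISG or IPPA, batch size at most $n^{3/4}$ & $O(n^2)$~\cite{LCS} & $\Theta(\sqrt n)$\\
Subgradient method, full batch & $O(n^2)$~\cite{JM} & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Incremental Algorithms on Random Data}\label{sec:model}

Split $\{1,\dots,n\}$ into consecutive batches with sizes in $[b,2b)$. Epoch $k$ starts at $x^k\in\K$, visits the batches in their stored order with step size $\alpha_k>0$, and ends at $x^{k+1}$. A batch $I$ moves the current point $x$ to $x^+$ in one of two ways.

\paragraph{Incremental Projected Subgradient Algorithm (ISG)}
With $g_i$ the gradient of an affine piece of $f_i$ that is active at $x$, set
\begin{equation}\label{eq:update}
x^+=\proj_\K\Big(x-\alpha_k\sum_{i\in I}g_i\Big).
\end{equation}

\paragraph{Incremental Proximal Point Algorithm (IPPA)}
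Set
\[
x^+=\mathop{\arg\min}_{u\in\K}\Big\{\sum_{i\in I}f_i(u)+\frac1{2\alpha_k}\|u-x\|^2\Big\}.
\]
The optimality conditions show that IPPA also satisfies~\eqref{eq:update}, with $g_i\in\partial f_i(x^+)$. In~\cite{LCS}, IPPA uses $b=1$ and ISG averages over each batch, which rescales $\alpha_k$. We work with the normalized step size
\[
\beta_k=n\alpha_k .
\]
For $b=n$, ISG is the ordinary projected subgradient method for $f$ with step size $\beta_k$.

\begin{assumption}\label{as}
The vectors $z_i$ are independent with a common compactly supported Lipschitz density $p$. The function $F=\mathbb Ef_1$ has a minimizer $x^\circ=(w^\circ,\lambda^\circ)$ on $\K$ with $\lambda^\circ\kappa>2$, and $p$ does not vanish identically on $\{z:z^Tw^\circ=1\}$. Moreover, one of the following holds.
\begin{enumerate}[(1)]
\item \emph{Boundary case.} We have $q\in\{1,\infty\}$ and $\|w^\circ\|_q=\lambda^\circ$, and $-\nabla F(x^\circ)$ is in the relative interior of the normal cone of $\K$ at $x^\circ$.
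\item \emph{Interior case.} We have $\|w^\circ\|_q<\lambda^\circ$, and $p$ does not vanish identically on $\{z:z^Tw^\circ=\lambda^\circ\kappa-1\}$. The sample size $n$ ranges over values for which $n\epsilon/\kappa$ stays bounded away from the integers.
\end{enumerate}
\end{assumption}

The inequality $\lambda^\circ\kappa>2$ holds whenever the trivial classifier $x=0$ is not optimal. Indeed, $F-1$ is positively homogeneous on $\{\lambda\kappa\le2\}$, and $F$ is differentiable where $w\ne0$. The conditions on $p$ say that there are data at the margins. The condition on $n$ excludes ties like those that make the median of an even sample nonunique.

Write the tangent cone of $\K$ at $x^\circ$ as $E+N$, where $E$ is its lineality space and $N\subset E^\perp$ is a pointed polyhedral cone. Note that $x^\circ\in E$. In the interior case, $E=\R^{d+1}$ and $N=\{0\}$. Let $P$ be the orthogonal projection onto $E$, and define the following operators on $E$:
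\[
H=P\nabla^2F(x^\circ)P,\qquad \Sigma=\operatorname{Cov}\big(P\nabla f_1(x^\circ)\big).
\]
Both are positive definite; see the Appendix.

\paragraph{Conventions} Assumption~\ref{as} is in force throughout, and $L$ is a deterministic Lipschitz constant of the $f_i$. Fix $\delta\in(0,1)$ and a bound on $\|x^0\|$. Theorems~\ref{thm:growth}, \ref{thm:upper}, and~\ref{thm:lower} hold for all large $n$ on a single event of probability at least $1-\delta$. In particular, the starting point and step sizes may depend on the data. The positive constants $c,C$ may depend on the distribution and these fixed quantities, but not on $n$, $b$, or $k$.

\section{H\"olderian Growth of Random Instances}

\begin{theorem}\label{thm:growth}
Problem~\eqref{eq:drsvm} has a unique optimal solution $x^*$, and $c/n\le\sigma_n\le C/n$. Moreover,
\begin{equation}\label{eq:growth}
f(x)-f^*\ge c\Big(\frac{\|x-x^*\|}{n}+\|x-x^*\|^2\Big)\qquad\text{for all }x\in\K\text{ with }\|x-x^*\|\le c.
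\end{equation}
\end{theorem}

Thus, sharpness describes the objective only within distance about $1/n$ of $x^*$. The proof gives a second fact, which sharpness does not record: only $O(1+nr)$ samples have a kink within distance $r$ of $x^*$. Along $E$, the subgradients of $f$ at distance $r$ therefore have size $O(1/n+r)$, and the ratio of growth to subgradient size is bounded below at every scale. This is the angle condition of Goffin~\cite{Goffin}.

The difficulty is that $x^*$ is selected by the same samples whose kinks we need to count. We handle it by summing over all vertices that could be optimal, as Koenker and Bassett~\cite{KB} did for regression quantiles. The details are in the Appendix.

\section{Convergence Rate Analysis of Incremental Algorithms}

Let us first explain informally where $\sqrt n$ comes from. Along $E$, suitable sample subgradients at $x^*$ sum to zero, but their partial sums have size $\sqrt n$. Each sample is therefore evaluated at a point displaced by about $\alpha_k\sqrt n$ from $x^k$, and the method is drawn to a point at that distance from $x^*$. Close to $x^*$, the net movement of an epoch is only $O(\alpha_k)$. The iterates can follow this moving point only if $(\alpha_k-\alpha_{k+1})\sqrt n=O(\alpha_k)$.

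Let $\bar\beta>0$ be any sufficiently small constant. Call the step sizes \emph{moderate} if $\beta_k\le\bar\beta$ and $\beta_{k+1}\ge\beta_k/2$ for all $k$. They need not be monotone. Put $\omega=1$ if $b=n$ and $\omega=\sqrt n$ otherwise. All results below hold for both ISG and IPPA.

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose that the step sizes are moderate and that $\beta_j\ge\bar\beta/4$ for $j\le k_0=\lceil C\log n\rceil$. If $k\ge k_0$ and
\begin{equation}\label{eq:decay}
\beta_{j+1}\ge\frac{\beta_j}{1+c\beta_j+c/\omega}\qquad(k_0\le j<k),
\end{equation}
then $\|x^k-x^*\|\le C\omega\beta_k/n$. In particular, equality in~\eqref{eq:decay} for all $j\ge k_0$ gives
\begin{equation}\label{eq:rate}
\|x^{k_0+k}-x^*\|\le\frac{C}{n\big((1+c/\omega)^k-1\big)}\qquad(k\ge1).
\end{equation}
\end{theorem}

For a full batch, \eqref{eq:rate} is a linear rate independent of $n$. For the incremental methods, it is $O(1/(k\sqrt n))$ during the first $\sqrt n$ epochs and linear with ratio $1-\Theta(n^{-1/2})$ afterwards. The next theorem gives a lower bound for each phase.

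\begin{theorem}[Lower bounds]\label{thm:lower}
Let $b\le n^{3/4}$. Suppose that the step sizes are moderate and $\sum_{j<k}\beta_j\ge C\log n$.
\begin{enumerate}[(1)]
\item If $k\le c\sqrt n$, then $\|x^k-x^*\|\ge c/(k\sqrt n)$.
\item For any such $k$, however large, continue the run with $\beta_{k+j}=\beta_k\rho^j$. For all but countably many $\rho\in[\frac12,1-C/\sqrt n]$, the iterates converge to a point that is not optimal.
\end{enumerate}
\end{theorem}

If $x^0=x^*$, the proof of (1) needs only $\sum_{j<k}\beta_j\ge1$. If that sum is less than one, the iterates move by less than $L$. Hence, in the worst case over starting points within distance $2L$ of $x^*$, part (1) holds for all moderate step sizes.

We now turn to the purely geometric scheme of~\cite{LCS}.

\begin{theorem}[Critical decay]\label{thm:geom}
Let $b\le n^{3/4}$, and fix $x^0\in\K$ and any $\beta_0>0$. Run ISG or IPPA with $\beta_k=\beta_0\rho_n^k$, where $\rho_n\in(0,1)$, and let $x^\infty=\lim_kx^k$.
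\begin{enumerate}[(1)]
\item If $\sqrt n(1-\rho_n)\to0$, then with probability tending to one, $x^\infty=x^*$ and $\|x^k-x^*\|=O(\rho_n^k)$ as $k\to\infty$.
\item If $\sqrt n(1-\rho_n)\to\infty$ and $(1-\rho_n)\log n\to0$, then
\[
\frac{\sqrt n}{1-\rho_n}\,(x^\infty-x^*)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac1{12}H^{-1}\Sigma H^{-1}\Big).
\]
In particular, $\mathbb P(x^\infty=x^*)\to0$.
\end{enumerate}
\end{theorem}

The operator $H^{-1}\Sigma H^{-1}$ is the usual asymptotic covariance of $\sqrt n(x^*-x^\circ)$; cf.~\cite{KLKP}. So an aggressive $\rho$ gives a sequence that converges linearly to a statistically adequate point, but not to the optimal solution. The limit law is the same for ISG and IPPA and for all $b\le n^{3/4}$. The differences observed in~\cite{LCS} thus do not appear at leading order when $d$ is fixed.

\begin{remark}
In the interior case, the proof of Theorem~\ref{thm:upper} uses the order of the samples only through the largest partial sum of their optimal subgradients. By the Steinitz lemma~\cite{GS}, vectors in $\R^{d+1}$ with norm at most $L$ and sum zero can be ordered so that all partial sums have norm at most $(d+1)L$. For this order, which depends on $x^*$, \eqref{eq:rate} holds with $\omega=1$ even when $b=1$. Balanced orders were used for smooth problems in~\cite{LGD}.
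\end{remark}

\section{Conclusion and Future Work}

On random DRSVM instances, the sharpness constant is of order $1/n$, the critical step size decay of the incremental methods is of order $n^{-1/2}$, and the full-batch rate is independent of $n$. For high accuracy and large $n$, a hybrid method should therefore finish with full-batch steps. We have not tracked the dependence on $d$, and Theorem~\ref{thm:lower} does not cover schedules that return to large steps. It would also be interesting to treat a quadratic regularizer or an active second-order cone constraint, where sharpness can fail.

\begin{thebibliography}{99}
\bibitem{Bill} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, first edition, 1968.
\bibitem{CFTZ} X.~Chen, O.~Fu, J.~Tu, and Y.~Zhang. Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534, 2026.
\bibitem{DDC} D.~Davis, D.~Drusvyatskiy, and V.~Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.
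\bibitem{Goffin} J.-L.~Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.}, 13, 1977.
\bibitem{GS} V.~S.~Grinberg and S.~V.~Sevast'yanov. Value of the Steinitz constant. \emph{Funct. Anal. Appl.}, 14, 1980.
\bibitem{GOP} M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~A.~Parrilo. Convergence rate of incremental gradient and incremental Newton methods. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{Hoeff} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{JM} P.~R.~Johnstone and P.~Moulin. Faster subgradient methods for functions with H\"olderian growth. \emph{Math. Program.}, 180, 2020.
\bibitem{KB} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46, 1978.
\bibitem{KLKP} J.-Y.~Koo, Y.~Lee, Y.~Kim, and C.~Park. A Bahadur representation of the linear support vector machine. \emph{J. Mach. Learn. Res.}, 9, 2008.
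\bibitem{KLMS} T.~Koren, R.~Livni, Y.~Mansour, and U.~Sherman. Benign underfitting of stochastic gradient descent. In \emph{NeurIPS}, 2022.
\bibitem{LCS} J.~Li, C.~Chen, and A.~M.-C.~So. Fast epigraphical projection-based incremental algorithms for Wasserstein distributionally robust support vector machine. In \emph{NeurIPS}, 2020.
\bibitem{LZSL} X.~Li, Z.~Zhu, A.~M.-C.~So, and J.~D.~Lee. Incremental methods for weakly convex optimization. arXiv:1907.11687, 2019.
\bibitem{LZ} Z.~Liu and Z.~Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In \emph{ICML}, 2025.
\bibitem{LGD} Y.~Lu, W.~Guo, and C.~De~Sa. GraB: Finding provably better data permutations than random reshuffling. In \emph{NeurIPS}, 2022.
\bibitem{NB} A.~Nedi\'c and D.~P.~Bertsekas. Incremental subgradient methods for nondifferentiable optimization. \emph{SIAM J. Optim.}, 12, 2001.
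\bibitem{SS} I.~Safran and O.~Shamir. How good is SGD with random shuffling? In \emph{COLT}, 2020.
\bibitem{SKE} S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin~Esfahani. Regularization via mass transportation. \emph{J. Mach. Learn. Res.}, 20, 2019.
\end{thebibliography}

\newpage
\section*{Appendix}

Section A describes the sample around its optimal solution and proves Theorem~\ref{thm:growth}. Section B analyzes one epoch. Section C proves the convergence results. We write $G=\sum_if_i$ and $m=\dim E\ge1$. An \emph{interval} is a set of consecutive sample indices, and $g_i(x)$ is an arbitrary element of $\partial f_i(x)$.

\subsection*{A: Geometry around the Optimal Solution}

For $\lambda\kappa\ge2$, we have
\[
f_i(x)=\epsilon\lambda+(1-\ip{a'(z_i)}{x})_++(1-\ip{a''(z_i)}{x})_+,\qquad a'(z)=(z,0),\quad a''(z)=(-z,\kappa).
\]
The hyperplanes $\ip{a'(z_i)}{x}=1$ and $\ip{a''(z_i)}{x}=1$ are the \emph{kinks} of sample $i$. Near $x^\circ$, the Hessian of $F$ is
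\[
\nabla^2F(x)=\frac1{\|w\|}\sum_{a\in\{a',a''\}}\ \int_{\{z:\ip{a(z)}{x}=1\}}a(z)a(z)^Tp(z)\,dS(z),
\]
which is Lipschitz in $x$. By the first integral, any vector in the kernel of $\nabla^2F(x^\circ)$ has zero $w$-component. In the boundary case, $E$ lies in a hyperplane $\{\lambda=s^Tw\}$, so the map $(w,\lambda)\mapsto w$ is injective on $E$. In the interior case, the second integral forces the $\lambda$-component to vanish too. Hence $H\succ0$. Let $\mu$ be its smallest eigenvalue and $e$ a corresponding unit eigenvector.

Assumption~\ref{as} gives $P\nabla F(x^\circ)=0$ and a $\gamma>0$ with $\ip{\nabla F(x^\circ)}{\nu}\ge2\gamma\|\nu\|$ for $\nu\in N$. Fix a closed ball $B$ centered at $x^\circ$, with radius $r_0\le1$ so small that the following hold.
\begin{itemize}
\item On $B$, we have $\lambda\kappa>2$, the set $\K$ coincides with $E+N$, and $\nabla^2F$ is Lipschitz and at least $\mu/2$ along $E$.
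\item At most one kink of each sample meets $B$. We write it as $\ip{a_i}{x}=1$.
\item For $x\in B$, a sample has a kink within distance $r$ of $x$ with probability at most $C_0r$, and $8LC_0r_0\le\gamma$.
\item There is a cube $Q_1$ on which $p$ is bounded away from zero and $w^Tz<1$ for all $x\in B$. In the interior case, there is also a translate $Q_2$ of $Q_1$ on which $p$ is bounded away from zero and $w^Tz>\lambda\kappa-1$ for all $x\in B$.
\end{itemize}
Samples in $Q_1$ and $Q_2$ give components that are affine on $B$, with gradients $(-z,\epsilon)$ and $(z,\epsilon-\kappa)$. In the boundary case, $z\mapsto P(z,0)$ maps onto $E$, since its adjoint is injective. In either case, the projections of these gradients lie in no affine hyperplane of $E$. Hence $\Sigma\succ0$.

By Hoeffding's inequality and a union bound, the following holds with probability tending to one. In every interval $I$ with $|I|\ge n^{1/4}$, the average of $\nabla f_i(x^\circ)$ is $\nabla F(x^\circ)+o(1)$, and at most a fraction $2C_0r_0$ of the samples have a kink meeting $B$. Consequently, for all such $I$ and arbitrary points $x_i\in B$,
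\begin{equation}\label{eq:normal}
\sum_{i\in I}\ip{g_i(x_i)}{\nu}\ge\gamma|I|\|\nu\|\qquad(\nu\in N).
\end{equation}
In particular,
\begin{equation}\label{eq:face}
G(x)\ge G(Px)+\gamma n\|x-Px\|\qquad(x\in\K\cap B).
\end{equation}

Let $\#_I(x,r)$ be the number of samples in $I$ with a kink within distance $r$ of $x$. Call a point $x$ with $\|x-x^\circ\|\le r_0/4$ \emph{$A$-regular} if
\begin{align}
\#_I(x+h,r')&\le C_0|I|r'+A(1+nr)^{2/3},\label{eq:R1}\\
\Big\|\sum_{i\in I}\big(g_i(x+h)-g_i(x)\big)-|I|\big(\nabla F(x+h)-\nabla F(x)\big)\Big\|&\le A(1+nr)^{2/3}\label{eq:R2}
\end{align}
for all intervals $I$, all $r\le r_0/4$, all $\|h\|\le r$ and $0\le r'\le r$, and all choices of subgradients. At a fixed point, this is a standard estimate of Bahadur type.

\begin{lemma}\label{lem:fixed}
The probability that a given $x$ with $\|x-x^\circ\|\le r_0/4$ is not $A$-regular tends to zero as $A\to\infty$, uniformly in $x$ and $n$.
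\end{lemma}
\begin{proof}
Up to a constant factor in $A$, it suffices to treat $r=\min\{s/n,r_0/4\}$ for powers of two $s\le n$. First restrict $h$ to a $(1/n)$-net of the ball of radius $r$, restrict $r'$ to multiples of $1/n$ up to $r+2/n$, and restrict $I$ to unions of consecutive blocks of $\lceil n/s\rceil$ indices. There are $O(s^{d+4})$ choices. For each, the count in~\eqref{eq:R1} and the sum in~\eqref{eq:R2} consist of independent bounded terms of total variance $O(s)$. By Bernstein's inequality, a deviation of $As^{2/3}$ from the mean has probability at most $C\exp(-cAs^{1/3})$. The sum of these probabilities over all choices and all $s$ tends to zero as $A\to\infty$.

For general parameters, enlarge the ball and the interval in~\eqref{eq:R1} to ones of the restricted form. This increases $|I|r'$ by $O(1)$ and proves~\eqref{eq:R1}. In~\eqref{eq:R2}, rounding $h$ affects only samples with a kink within $1/n$ of the net point. Rounding $I$ affects only samples in two blocks with a kink within $r$ of $x$. Both counts are $O(As^{2/3})$, and the mean changes by $O(1)$.
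\end{proof}

The next lemma transfers regularity to the optimal solution without any loss that grows with $n$.

\begin{lemma}\label{lem:opt}
For every $\delta>0$ there are $A,\eta>0$ such that, for large $n$, the following holds with probability at least $1-\delta$. The optimal solution $x^*$ is unique, belongs to $E$, satisfies $\|x^*-x^\circ\|\le A/\sqrt n$, and is $A$-regular. Exactly $m$ kinks pass through it, and $P\partial G(x^*)$ is a parallelotope containing the ball of radius $\eta$ about $0$ in $E$.
\end{lemma}
\begin{proof}
\emph{Step 1: Localization.} We have $\|P\nabla G(x^\circ)\|=O_{\mathbb P}(\sqrt n)$. Apply~\eqref{eq:R2} at $x^\circ$. For a large constant $A_0$, with probability at least $1-\delta/4$, every $h\in E$ with $\|h\|=A_0/\sqrt n$ and every $g\in\partial G(x^\circ+h)$ satisfy
\[
\ip gh\ge\|h\|\Big(\tfrac\mu2A_0\sqrt n-\|P\nabla G(x^\circ)\|-O(n^{1/3})\Big)>0.
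\]
By convexity and~\eqref{eq:face}, all optimal solutions then lie in $E$, within $A_0/\sqrt n$ of $x^\circ$. Call a point of this region a \emph{candidate} if it is the unique intersection of $E$ with some $m$ kinks. An extreme point of the optimal set is a candidate, since otherwise $G$ would be affine on a segment of $E$ centered there.

\emph{Step 2: Counting candidates.} A given set of $m$ samples defines a candidate with probability at most $(C_0A_0/\sqrt n)^m$. The expected number of candidates is therefore $O(n^{m/2})$. A candidate is independent of the other $n-m$ samples, so almost surely no further kink passes through it. Replacing its $m$ defining samples by fresh copies, while keeping the point fixed, changes the left sides of~\eqref{eq:R1} and~\eqref{eq:R2} by $O(1)$. By Lemma~\ref{lem:fixed}, the expected number of candidates that are not $A$-regular is at most $\psi(A)n^{m/2}$, where $\psi(A)\to0$ as $A\to\infty$.

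\emph{Step 3: The chance that a candidate is optimal.} Write the law of $z_i$ as a mixture in which one part, of fixed positive weight, is uniform on $Q_1$ in the boundary case and on $Q_1\cup Q_2$ in the interior case. Condition on which samples come from this part and on the values of all other samples. The conditioning determines the candidates and their regularity. With probability tending to one, $n'\ge cn$ samples remain unrevealed.

For a candidate $x$, the set $P\partial G(x)$ is a known parallelotope of diameter $O(1)$, translated by the projected sum of the unrevealed gradients. Let $W$ denote a sum of $n'$ independent vectors that are uniform on the centered copy of $Q_1$. Its coordinates are independent, each with density $O(n^{-1/2})$. Let $B_\eta$ be the ball of radius $\eta$ about $0$ in $E$. We claim that, conditionally,
\begin{equation}\label{eq:palm}
\mathbb P\big(0\in P\partial G(x)\big)\le Cn^{-m/2},\qquad
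\mathbb P\big(0\in P\partial G(x),\ B_\eta\not\subset P\partial G(x)\big)\le C\eta n^{-m/2}.
\end{equation}

In the boundary case, the translation is a constant plus $P(W,0)$. Choose $m$ coordinates of $W$ on which this map is invertible and condition on the rest. The translation then has density $O(n^{-m/2})$ on $E$. A convex set of bounded diameter has bounded volume, and the part within $\eta$ of its boundary has volume $O(\eta)$. This proves~\eqref{eq:palm}.

In the interior case, the translation is a constant plus $(J(c_1+c_2)+W,-\kappa J)$. Here, $c_1,c_2$ are the centers of the cubes, and $J\sim\mathrm{Bin}(n',\frac12)$ is independent of $W$. Only $O(1)$ values of $J$ allow $0\in\partial G(x)$, and each has probability $O(n^{-1/2})$. Apply the preceding volume argument to the slice of $\partial G(x)$ with last coordinate zero. This gives~\eqref{eq:palm} with $B_\eta$ replaced by a $d$-dimensional disc of radius $\eta$ in that slice. Every vertex of $\partial G(x)$ has last coordinate in $n\epsilon+\kappa\mathbb Z$, and hence bounded away from zero. If $\partial G(x)$ contains the disc, it thus has vertices at height at least $c$ on both sides of it. By convexity it contains $B_{c\eta}$. Rescaling $\eta$ proves~\eqref{eq:palm}.

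\emph{Step 4: Conclusion.} By Steps 2 and 3, the probability that some optimal candidate is not $A$-regular, or fails the inclusion $B_\eta\subset P\partial G(x)$, is at most $C\psi(A)+C\eta+o(1)$. Choose $A$ large and $\eta$ small. An optimal candidate exists by Step 1, and the inclusion makes it the unique optimal solution.
\end{proof}

Call the $m$ samples with a kink through $x^*$ \emph{active}. Their projected normals $Pa_i$ are linearly independent. Hence there are unique $g_i^*\in\partial f_i(x^*)$, $1\le i\le n$, with $P\sum_ig_i^*=0$.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $h\in E$ with $\|h\|\le r_0/4$. Lemma~\ref{lem:opt} gives $G(x^*+h)-G(x^*)\ge\eta\|h\|$. Convexity and~\eqref{eq:R2} give
\[
G(x^*+h)-G(x^*)\ge\sum_i\ip{g_i(x^*+\tfrac h2)-g_i^*}{\tfrac h2}\ge\tfrac\mu8n\|h\|^2-A\|h\|(1+n\|h\|)^{2/3}.
\]
Use the second bound when $n\|h\|$ exceeds a large constant, and the first otherwise. This yields
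\begin{equation}\label{eq:Ggrowth}
G(x^*+h)-G(x^*)\ge c\|h\|(1+n\|h\|).
\end{equation}
Together with~\eqref{eq:face}, this proves~\eqref{eq:growth}, and convexity gives $\sigma_n\ge c/n$. Conversely, $P\partial G(x^*)$ contains $0$ and has diameter $O(1)$. The derivative of $f$ at $x^*$ along any unit vector of $E$ is therefore $O(1/n)$. Such directions are feasible, so $\sigma_n\le C/n$.
\end{proof}

The order of the samples enters through
\[
S_t=P\sum_{i\le t}g_i^*,\qquad \zeta=n^{-3/2}\sum_{t=1}^nS_t .
\]
Note that $S_0=S_n=0$.

\begin{lemma}\label{lem:bridge}
We have $\zeta\Rightarrow\mathcal N(0,\Sigma/12)$. For every $\delta>0$ there are $A,\eta>0$ such that, for large $n$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:bridge}
\|S_t-S_{t'}\|\le A\sqrt n\Big(\frac{|t-t'|}n\Big)^{1/3}\ \ \forall t,t',\qquad
|\ip{a_i}{S_i}|\ge\eta\sqrt n\ \ \forall\text{ active }i,\qquad|\ip e\zeta|\ge\eta .
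\end{equation}
\end{lemma}
\begin{proof}
Condition on the unordered sample. It determines $x^*$ and the multiset of vectors $Pg_i^*$, and their order is uniformly random. Hoeffding's inequality holds for sampling without replacement~\cite{Hoeff}. It shows that the first bound fails on a given interval of length $2^j$ with probability at most $C\exp(-cA^2(n/2^j)^{1/3})$. Sum over the at most $n/2^j$ dyadic intervals of each length. Every interval is a disjoint union of dyadic ones, at most two of each length, so the first bound follows after enlarging $A$.

For the other claims we use~\cite[Theorem 24.1]{Bill}: if exchangeable real variables $\xi_{ni}$ satisfy $\sum_i\xi_{ni}\to0$, $\sum_i\xi_{ni}^2\to1$, and $\max_i|\xi_{ni}|\to0$ in probability, then their partial-sum process converges to a standard Brownian bridge $W^\circ$. Since $g_i^*=\nabla f_i(x^\circ)$ for all but $o_{\mathbb P}(n)$ indices, the empirical covariance of the $Pg_i^*$ converges to $\Sigma$ in probability. Apply the theorem to each fixed linear functional of $S_t$. As $\int_0^1W^\circ$ is centered Gaussian with variance $1/12$, we obtain the limit law of $\zeta$ and the last bound in~\eqref{eq:bridge}.

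Finally, fix an active sample in the unordered sample, with normal $a$. Since $\ip a{x^*}=1$ and $x^*\in E$, we have $\|Pa\|\ge c$. The position $i$ of this sample is uniform and independent of the relative order of the others. Apply the theorem conditionally to the other samples. Then $\ip a{S_i}/\sqrt{n\ip{Pa}{\Sigma Pa}}$ converges in law to $W^\circ$ at an independent uniform time. This law has no atom at zero. A union bound over the $m$ active samples finishes the proof.
\end{proof}

From now on, we work on the intersection of the events in~\eqref{eq:normal} and Lemmas~\ref{lem:opt} and~\ref{lem:bridge}, each taken with failure probability $\delta/3$.

\subsection*{B: Analysis of One Epoch}

In epoch $k$, let $\tilde x_i$ be the point at which the subgradient $g_i$ in~\eqref{eq:update} is taken. Let $t(i)$ be the number of samples processed when that point is reached. Thus $t(i)$ is a batch boundary and $|t(i)-i|\le2b$. Write
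\[
x^k-x^*=y_k+\nu_k,\qquad y_k\in E,\quad \nu_k\in E^\perp.
\]
Put $\ell=n^{1/4}$ if $N\ne\{0\}$ and $b<n^{1/4}$, and $\ell=0$ otherwise. Call epoch $k$ \emph{settled} if every iterate $x$ in it satisfies $\|x-x^*\|\le r_0/4$ and $\|x-Px\|\le C_1\alpha_k\ell$, where $C_1$ is a large constant. The constants in this section do not depend on $\bar\beta$, once it is small enough.

\begin{lemma}\label{lem:settle}
For moderate step sizes, epoch $k$ is settled whenever $\sum_{j<k}\beta_j\ge C$. If $x^0=x^*$, every epoch is settled.
\end{lemma}
\begin{proof}
All iterates of epoch $k$ are within $L\beta_k$ of $x^k$. Hence, in~\eqref{eq:update}, $\ip{g_i}{x-x^*}\ge f_i(x^k)-f_i(x^*)-2L^2\beta_k$. Expanding squares gives the classical estimate (cf.~\cite{NB})
\begin{equation}\label{eq:global}
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\beta_k(f(x^k)-f^*)+5L^2\beta_k^2 .
\end{equation}
By~\eqref{eq:growth} and convexity, the squared distance decreases by at least $c\beta_k$ whenever the distance exceeds $r_0/16$. Thus, once $\sum_{j<k}\beta_j$ exceeds a constant, all iterates stay within $r_0/4$ of $x^*$. There, $\K$ coincides with $E+N$. With $\nu=x-Px$, the update~\eqref{eq:update} splits as
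\begin{equation}\label{eq:split}
Px^+=Px-\alpha_kP\sum_{i\in I}g_i,\qquad \nu^+=\proj_N\Big(\nu-\alpha_k\sum_{i\in I}g_i\Big).
\end{equation}

It remains to bound $\nu$ when $N\ne\{0\}$. If $b\ge n^{1/4}$, then~\eqref{eq:normal} and the identity $\|\proj_Nv\|=\max\{\ip uv:u\in N,\ \|u\|\le1\}$ give $\|\nu^+\|\le(\|\nu\|-\gamma\alpha_k|I|)_+$.

Otherwise, group the batches into intervals $I$ with $\ell\le|I|\le4\ell$. Let $\nu,\nu'$ be the normal components before and after one such interval. Expanding squares and using~\eqref{eq:normal} gives
\[
\|\nu'\|^2\le\|\nu\|^2-2\gamma\alpha_k|I|\|\nu\|+3L^2\alpha_k^2|I|^2.
\]
Hence $\|\nu'\|\le\max\{\|\nu\|-\gamma\alpha_k|I|/2,\ C'\alpha_k\ell\}$ for a constant $C'$. In both cases,
\[
\|\nu_{k+1}\|\le\max\{\|\nu_k\|-\gamma\beta_k/2,\ C'\alpha_k\ell\},
\]
and the normal component within the epoch is at most $\|\nu_k\|+O(\alpha_k\ell)$. Recall that $\alpha_k\le2\alpha_{k+1}$ and $\ell=o(n)$. After the sum of the $\beta_j$ has grown by a further constant, we therefore have $\|\nu_k\|\le2C'\alpha_k\ell$ for all later $k$. If $x^0=x^*$, all these bounds hold from the start.
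\end{proof}

\begin{lemma}\label{lem:descent}
There are $c_2>0$ and $C_2\ge1$ such that every settled epoch with $\beta_k\le\bar\beta$ satisfies
\[
\|y_{k+1}\|\le\max\big\{(1-c_2\beta_k)\|y_k\|-c_2\alpha_k,\ C_2\alpha_k\omega\big\}.
\]
\end{lemma}
\begin{proof}
Drop the index $k$ and put $r=\|y\|$. Let $\Delta$ be the maximum of $r$ and all $\|\tilde x_i-x^*\|$. Let $M$ be the number of samples with a kink within $\Delta$ of $x^*$. By~\eqref{eq:R1}, $M\le C(1+n\Delta)$. All other samples have $g_i=g_i^*$. Hence~\eqref{eq:split} gives
\begin{equation}\label{eq:path}
\tilde x_i-x^*=y-\alpha S_{t(i)}+O(\alpha(M+\ell)),\qquad y_{k+1}=y-\alpha P\sum_i(g_i-g_i^*).
\end{equation}
We have $\|S_{t(i)}\|\le A\omega$ and $\ell\le\omega$. Thus $\Delta\le r+C\alpha\omega+C\beta\Delta$. For small $\bar\beta$, this implies
\begin{equation}\label{eq:M}
M\le C(1+nr+\beta\omega),\qquad \|y_{k+1}-y\|+\max_i\|\tilde x_i-x^*-y\|\le C(\alpha\omega+\beta r).
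\end{equation}

Define $D_i(x)=f_i(x)-f_i(x^*)-\ip{g_i^*}{x-x^*}$. This function is convex and $2L$-Lipschitz, it vanishes at $x^*$, and $g_i-g_i^*\in\partial D_i(\tilde x_i)$. Therefore
\[
\ip{g_i-g_i^*}y\ge D_i(x^*+y)-4L\|\tilde x_i-x^*-y\|.
\]
For all but $M$ samples, both $g_i-g_i^*$ and $D_i(x^*+y)$ vanish. Also, $\sum_iD_i(x^*+y)=G(x^*+y)-G(x^*)$ and $\|y_{k+1}-y\|\le2L\alpha M$. Combining these facts with~\eqref{eq:Ggrowth} and~\eqref{eq:M}, we obtain
\[
\|y_{k+1}\|^2\le r^2-2c\alpha r(1+nr)+C\alpha M(\alpha\omega+\beta r).
\]
Suppose that $r\ge C'\alpha\omega$ for a large constant $C'$. Then $M\le C(1+nr)$, and for small $\bar\beta$ the last term is at most $c\alpha r(1+nr)$. Taking square roots gives the first alternative of the lemma. If $r<C'\alpha\omega$, then~\eqref{eq:M} gives the second.
\end{proof}

Between the scales $1/n$ and $n^{-1/3}$, an epoch is close to an affine map. Its constant term is the analogue of the bias of smooth incremental gradient methods~\cite{GOP}.

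\begin{lemma}\label{lem:linear}
Let $b\le n^{3/4}$, and put $Y_k=ny_k$ and $s_k=1+\|Y_k\|+\sqrt n\beta_k$. Every settled epoch with $\beta_k\le\bar\beta$ and $\|y_k\|\le n^{-1/3}$ satisfies
\[
Y_{k+1}=(\mathrm{Id}-\beta_kH)Y_k+\sqrt n\,\beta_k^2H\zeta+O\big(\beta_k^2s_k+\beta_ks_k^{11/12}\big).
\]
\end{lemma}
\begin{proof}
Drop the index $k$ and put $r=\|y\|+\alpha\sqrt n$, so that $s=1+nr\le n$. Split the samples into $\lceil s^{1/4}\rceil$ intervals of nearly equal length. For each interval $I$, let $\bar S_I$ be the average of $S_i$ over $I$ and put $x_I=x^*+y-\alpha\bar S_I$. Then $\|x_I-x^*\|=O(r)$.

Since $(b/n)^{1/3}\le n^{-1/12}\le s^{-1/12}$, the bounds~\eqref{eq:bridge}, \eqref{eq:path}, and~\eqref{eq:M} give
\[
\|\tilde x_i-x_I\|\le r':=Cr(\beta+s^{-1/12})\qquad(i\in I).
\]
We have $g_i=g_i(x_I)$ unless sample $i$ has a kink within $r'$ of $x_I$. By~\eqref{eq:R1} and~\eqref{eq:R2} at $x^*$,
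\[
\sum_{i\in I}(g_i-g_i^*)=|I|\big(\nabla F(x_I)-\nabla F(x^*)\big)+O\big(|I|r'+s^{2/3}\big).
\]
The Hessian is Lipschitz, so $P(\nabla F(x_I)-\nabla F(x^*))=H(y-\alpha\bar S_I)+O(rn^{-1/3})$. Summing over the intervals yields
\[
P\sum_i(g_i-g_i^*)=HY-\sqrt n\,\beta H\zeta+O\big(\beta s+s^{11/12}\big).
\]
Substitute this into~\eqref{eq:path}.
\end{proof}

\subsection*{C: Proofs of the Convergence Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:settle}, all epochs after the first $O(1/\bar\beta)$ are settled. From then until epoch $k_0$, Lemma~\ref{lem:descent} gives
\[
\|y_{j+1}\|\le\max\{(1-c_2\bar\beta/4)\|y_j\|,\ C_2\bar\beta\omega/n\}.
\]
If the constant in $k_0$ is large enough, then $\|y_{k_0}\|\le C_2\bar\beta\omega/n\le4C_2\alpha_{k_0}\omega$.

Suppose inductively that $\|y_j\|\le4C_2\alpha_j\omega$. Lemma~\ref{lem:descent} gives
\[
\|y_{j+1}\|\le4C_2\alpha_j\omega\,\max\Big\{1-c_2\beta_j-\frac{c_2}{4C_2\omega},\ \frac14\Big\}\le4C_2\alpha_{j+1}\omega,
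\]
provided that $c\le c_2/(4C_2)$ in~\eqref{eq:decay}. Since $\|\nu_k\|\le C_1\alpha_k\omega$, the first claim follows. Equality in~\eqref{eq:decay} reads $\beta_{j+1}^{-1}+\omega=(1+c/\omega)(\beta_j^{-1}+\omega)$, which gives~\eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1): By Lemmas~\ref{lem:settle} and~\ref{lem:descent}, there is a $j_0$ with $\sum_{j<j_0}\beta_j=O(\log n)$ such that Lemma~\ref{lem:linear} applies to all epochs $j\ge j_0$. If $x^0=x^*$, we can take $j_0=0$. Starting from $V_{j_0}=0$, $Z_{j_0}=0$, and $u_{j_0}=\|Y_{j_0}\|\le n$, define
\begin{gather*}
V_{j+1}=(\mathrm{Id}-\beta_jH)V_j+\sqrt n\,\beta_j^2H\zeta,\\
Z_{j+1}=(1-\mu\beta_j)Z_j+\sqrt n\,\beta_j^2,\qquad u_{j+1}=(1-\mu\beta_j/2)u_j .
\end{gather*}
We may assume $\bar\beta\|H\|\le\frac12$. Then $Z_j\le\sqrt n\bar\beta/\mu$ and $\|V_j\|\le CZ_j$. Moreover, $\ip e{V_j}=\mu\ip e\zeta Z_j$, so $\|V_j\|\ge\mu\eta Z_j$.

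Put $\theta=\min\{1,\mu\eta/3\}$. For a large constant $D$, let $\phi(Z)=\theta Z+D(Z+D^{12})^{11/12}$. We prove by induction that
\begin{equation}\label{eq:ind}
\|Y_j-V_j\|\le\phi(Z_j)+u_j .
\end{equation}
This holds at $j_0$. Suppose it holds at $j$, and drop the index. Since $\phi(Z)\le2(Z+D^{12})$, we have $s\le C(Z+D^{12}+u+\sqrt n\beta)$, with $C$ independent of $D$ and $\bar\beta$. For small $\bar\beta$ and large $n$, the two error terms in Lemma~\ref{lem:linear} therefore satisfy
\[
C\beta^2s\le\tfrac\theta2\sqrt n\beta^2+\tfrac\mu4\beta u,\qquad
C\beta s^{11/12}\le\tfrac\theta2\sqrt n\beta^2+\tfrac\mu4\beta u+C_3\beta(Z+D^{12})^{11/12}.
\]
The second bound uses Young's inequality, and $C_3$ is independent of $D$. On the other hand, $(1-t)^{11/12}\ge1-t+t/24$ for $0\le t\le\frac12$, so
\[
\phi(Z_{j+1})\ge(1-\mu\beta)\phi(Z)+\theta\sqrt n\beta^2+\tfrac{\mu D}{24}\beta(Z+D^{12})^{11/12}.
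\]
Since $\|\mathrm{Id}-\beta H\|=1-\mu\beta$, the induction closes if $D\ge24C_3/\mu$.

The hypothesis on $\sum_{j<k}\beta_j$ gives $u_k\le1$. Since $\phi(Z)\le2\theta Z+C$, inequality~\eqref{eq:ind} implies $\|Y_k\|\ge\theta Z_k-C$. Take the shortest final segment of epochs before $k$ whose $\beta_j$ sum to at least one. It begins no earlier than $j_0$, and $\prod_{j<i<k}(1-\mu\beta_i)\ge\exp(-2\mu)$ for every $j$ in it. By the Cauchy--Schwarz inequality, $Z_k\ge\exp(-2\mu)\sqrt n/k$. For $k\le c\sqrt n$, we conclude that $\|Y_k\|\ge c\sqrt n/k$, as required.

(2): All epochs from $k$ on are settled. The iterates converge because the step sizes are summable. Suppose that their limit is $x^*$. In all sufficiently late epochs $j$, only the $m$ active samples can have $g_i\ne g_i^*$. By~\eqref{eq:path}, $\|y_{j+1}-y_j\|\le2Lm\alpha_j$, and hence $\|y_j\|\le2Lm\alpha_j/(1-\rho)$. For an active sample $i$, \eqref{eq:bridge} and~\eqref{eq:path} now give
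\[
\ip{a_i}{\tilde x_i}-1=-\alpha_j\Big(\ip{a_i}{S_i}+O\big((1-\rho)^{-1}+n^{5/12}\big)\Big).
\]
If $1-\rho\ge C/\sqrt n$ with $C$ large, the error term is smaller than $\eta\sqrt n$. Each active sample is then evaluated strictly on one side of its kink, and this side is independent of $j$ and $\rho$. Thus $y_{j+1}=y_j-\alpha_jv$ for all large $j$, where $v$ is a fixed vertex of the parallelotope $P\partial G(x^*)$. By Lemma~\ref{lem:opt}, $v\ne0$. Since $y_j\to0$, there is a $j\ge k$ with
\begin{equation}\label{eq:hit}
(1-\rho)\,y_j=\alpha_k\rho^{j-k}v .
\end{equation}

In a settled epoch, each update is given by one of finitely many affine functions of $(x,\alpha)$. Indeed, $x^+$ is the projection of $x-\alpha g$ onto the affine hull of a face of $E+N$ (for ISG) or of a cell of its subdivision by the kinks (for IPPA), and $g$ belongs to a finite set. For fixed data, $x^k$, and $\alpha_k$, it follows that $y_j$ is the value at $\rho$ of one of finitely many polynomials. For each of them, \eqref{eq:hit} is a polynomial equation that fails at $\rho=1$, so it has finitely many solutions. The union of these solutions over $j$ is countable.
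\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Put $\vartheta=1-\rho_n$. Fix $\delta>0$, work on the corresponding event, and take $\bar\beta\le\beta_0$. By~\eqref{eq:growth} and convexity, $f(x)-f^*\ge c\|x-x^*\|$ when $x\in\K$ and $\|x-x^*\|\ge1$. The estimate~\eqref{eq:global} holds for arbitrary step sizes, so the iterates are bounded independently of $n$.

Restart the epoch count when $\beta_k$ first falls to $\bar\beta$ or below. The step sizes are then moderate. In both parts of the theorem $\vartheta\log n\to0$, so they stay above $\bar\beta/4$ through epoch $k_0$. If $\sqrt n\vartheta\to0$, then~\eqref{eq:decay} holds at every epoch. Theorem~\ref{thm:upper} proves (1), since $\delta$ is arbitrary.

For (2), put $\Lambda=\sqrt n\vartheta\to\infty$. Fix a large constant $T$, and let $k_1$ be the first epoch with $\beta_{k_1}\le T\vartheta$. Condition~\eqref{eq:decay} holds before $k_1$, so $\|Y_{k_1}\|\le CT\Lambda$ with $C$ independent of $T$. By Lemma~\ref{lem:descent}, $s_k=O(T\Lambda)$ for all $k\ge k_1$, and Lemma~\ref{lem:linear} applies to these epochs. Since $\sum_{k\ge k_1}\beta_k\le T$, its error terms sum to
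\[
O\big(T^3\vartheta\Lambda+T(T\Lambda)^{11/12}\big)=o(\Lambda).
\]
Unrolling the recursion gives
\[
\frac{Y_\infty}\Lambda=\frac1\vartheta\sum_{k\ge k_1}\beta_k^2H\prod_{j>k}(\mathrm{Id}-\beta_jH)\,\zeta+O\big(T\exp(-\mu T/2)\big)+o(1).
\]
Let $\tau_k=\sum_{j\ge k}\beta_j=\beta_k/\vartheta$. Then $\tau_{k_1}\to T$ and $\sum_{k\ge k_1}\beta_k^2\to0$. On an eigenspace of $H$ with eigenvalue $h$, the operator applied to $\zeta$ is therefore the Riemann sum
\[
(1+o(1))\sum_{k\ge k_1}(\tau_k-\tau_{k+1})\,h\tau_k\exp(-h\tau_k)\ \longrightarrow\ \int_0^Th\tau\exp(-h\tau)\,d\tau .
\]
The integral tends to $1/h$ as $T\to\infty$. Also, $\nu_k\to0$, so $Y_\infty/\Lambda=\sqrt n(x^\infty-x^*)/\vartheta$. Let $n\to\infty$, then $T\to\infty$, and finally $\delta\to0$. We obtain
\[
\frac{\sqrt n}{1-\rho_n}(x^\infty-x^*)-H^{-1}\zeta\ \longrightarrow\ 0\qquad\text{in probability}.
\]
Lemma~\ref{lem:bridge} completes the proof.
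\end{proof}

\end{document}
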